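# The SNR Curve of Isotropic Total Variation Denoising for Every Finely Sampled Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mean square error of Rudin-Osher-Fatemi denoising at a given image and a given weight $t$, up to powers of the logarithm of the resolution. The total variation is the continuous, rotation-invariant one on the torus. The image is bounded by one and has $N\times N$ pixels, and the noise is i.i.d. and sub-Gaussian, with white-noise level $\sigma\ge 1/N$. The lower bound needs a sampling condition, which every such image satisfies once $N\ge 2\sigma^{-4/3}$.

For $\sigma/8\le t\le1$, the error is the sum of the error on pure noise, the error on the clean image, and $\sigma^{4/3}t^{-1/3}$ times the total variation of the filtered clean image. Under the same condition, and up to logarithmic factors, it follows that the SNR curve is unimodal, that constraining the residual to the exact norm of the noise is optimal, and that a closed-form selection rule is optimal too. As $\sigma\to0$, we also compute the best rate for each bounded non-constant image of bounded variation.

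**Keywords:** image restoration, total variation, SNR, parameter selection, level lines, lower bounds

## 1. Introduction

An image $s$ on the unit torus is observed as $f=s+n$, where $n$ is white noise of level $\sigma$ sampled on $N\times N$ pixels. The model of Rudin, Osher and Fatemi (ROF) [19] estimates $s$ by

$$u_t(f)=\operatorname*{argmin}_u\ \tfrac12\|f-u\|^2+tJ(u),\qquad J(u)=\int|Du|. \tag{1}$$

Our subject is the curve $t\mapsto\mathcal R_t(s)=\mathbb E\|u_t(s+n)-s\|^2$, or equivalently the signal-to-noise ratio (SNR), for one fixed image.

Aujol and Gilboa [3], extending Gilboa, Sochen and Zeevi [12], compared two ways of locating the best point of this curve. The first constrains the residual $f-u$ to have the norm of the noise. The second replaces the correlation between noise and residual by its value on pure noise, which can be tabulated. Three matters remain open in [3]. The error of this decoupling is unknown. Unimodality of the SNR is assumed. The distance between the constrained solution and the optimum is not determined.

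We treat these questions for the model (1). The main result is

$$\mathcal R_t(s)\ \approx\ \mathcal R_t(0)+\|s-u_t(s)\|^2+\sigma^{4/3}t^{-1/3}J(u_t(s)),\qquad \sigma/8\le t\le1, \tag{2}$$

where $\approx$ hides powers of $\log N$. The upper bound holds for all digital images with $|s|\le1$, all $N\ge1/\sigma$, and all i.i.d. sub-Gaussian noise. The lower bound also requires that adjacent pixels differ by at most $N\sigma^{4/3}$. No source condition or regularity of edges is used.

The last term of (2) is the interaction that decoupling omits. It reverses the ranking of the two methods in the limit of small Gaussian noise. On a finely sampled stripe, the constraint with the exact noise norm has error $\sigma^{8/7+o(1)}$, whereas the pure-noise rule cannot improve on $\sigma^{1+o(1)}$.

Most statistical results in two dimensions concern the anisotropic total variation of the grid. Hütter and Rigollet [13] proved oracle upper bounds. Chatterjee and Goswami [7] found the rate of a constrained estimator on images made of rectangles. For such images, Zhang [20] recently obtained bounds for the penalized estimator that are sharp in the worst case. In the continuum, del Álamo, Li and Munk [2] proved nearly minimax bounds for a multiscale variant of (1). Chambolle, Duval, Peyré and Poon [5] studied the level lines of (1) under noise that is small in $L^2$. We know of no earlier bounds for (1) that match at an arbitrary image.

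The exponent $4/3$ is familiar from the random field Ising model; see Ding and Wirth [10], Ried and Wagner [18], and Otto, Palmieri and Wagner [17]. A bump of length $r$ and height $b$ on a level line costs $tb^2/r$ and collects noise of size $\sigma\sqrt{rb}$. The best gain per unit length is therefore $\sigma^{4/3}t^{-1/3}$. The difficulty is to show that this gain becomes reconstruction error, whatever the image does to hold its level lines in place.

For this we translate the noise, perturb it slightly, and exchange pieces of two level lines. The argument is of the Imry-Ma type [14, 1], and symmetries of the noise are used for random minimal surfaces in [9]. The upper bound combines polygonal chaining [15], wedge approximation [11] and Córdoba's maximal inequality [8].

Section 2 fixes the setting, and Section 3 describes the level lines. Sections 4 and 5 prove the two sides of (2). Section 6 states the formula and its consequences for parameter selection. Section 7 discusses its limits.

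## 2. Notations

### 2.1. The Model

Let $N\ge2$ be a power of two and let $1/N\le\sigma\le1$. The image $s$ is constant on each pixel and satisfies $|s|\le1$. On pixel $j$ the noise equals $N\sigma z_j$, where the $z_j$ are i.i.d. with

$$\mathbb Ez_j=0,\qquad \mathbb Ez_j^2=1,\qquad \mathbb E\exp(z_j^2/\kappa^2)\le2.$$

The minimization in (1) is over all functions of bounded variation. Norms are $L^2$ norms, and $\|\cdot\|_Q$ is the norm on a set $Q$. We write $D(x,r)$ for a disc and $3Q$ for the concentric triple of a square.

**Definition 1.** The image is *finely sampled* if its values on adjacent pixels differ by at most $N\sigma^{4/3}$.

Every image is finely sampled when $N\ge2\sigma^{-4/3}$. When $N=1/\sigma$, the condition holds for pixel averages of $1/3$-Hölder functions with constant one. We set

$$\mathcal B_t=\|s-u_t(s)\|^2,\qquad \mathcal V_t=\sigma^{4/3}t^{-1/3}J(u_t(s)),\qquad \mathcal P_t=\mathcal R_t(0)+\mathcal B_t+\mathcal V_t .$$

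Constants $c,C$ depend only on $\kappa$. Let $L$ be the least power of two above $(C_0+\log N)^2$, where $C_0=C_0(\kappa)$ is large enough for powers of $L$ to absorb constants. We write $X\lesssim Y$ if $X\le L^pY$ for a universal exponent $p$. Finally, $t_0=\sigma L^{40}$.

### 2.2. Convex Analysis

We use standard facts about (1); see [4, 5, 6]. The residual $v=f-u$ is the projection of $f$ onto $tG$, where

$$G=\{v:\langle v,g\rangle\le J(g)\text{ for all }g\},$$

and $\langle v,u\rangle=tJ(u)$. Both maps $f\mapsto u$ and $f\mapsto v$ are firmly nonexpansive. The first preserves the mean and does not increase the $L^2$ or the $L^\infty$ norm. Since $u-s=n-v$,

$$\sigma^2\le\mathcal R_t(0)=\mathbb E\operatorname{dist}(n,tG)^2\le\mathcal R_t(s). \tag{3}$$

The quantities $\mathcal R_t(0)$, $J(u_t)$ and $\mathcal B_t/t^2$ are non-increasing in $t$. For $t<t'$ we have $\langle v_t,u_{t'}-u_t\rangle\le0$, so

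$$\|u_{t'}-u_t\|^2\le\|v_{t'}\|^2-\|v_t\|^2. \tag{4}$$

In particular $\mathcal B_t$ is non-decreasing.

By the coarea formula and lower semicontinuity, each level set $A=\{u>\theta\}$ satisfies $\langle v,1_A\rangle=tJ(1_A)$. Hence

$$t\big(J(1_A)-J(g)\big)\le\langle v,1_A-g\rangle\quad\text{for all }g. \tag{5}$$

As $v$ is bounded, $A$ is an almost minimizer of perimeter. In dimension two its boundary is therefore a finite union of disjoint closed $C^1$ curves, after a change on a null set [16, Part III].

Let $Q$ be a closed square and let $\chi$ be a Lipschitz cutoff between $Q$ and $3Q$. Testing $v\in tG$ with $u-\chi(u-a)$ gives, for every constant $a$,

$$t|Du|(Q)\le\langle v,\chi(u-a)\rangle+Ct\|u-a\|_{3Q}. \tag{6}$$

**Pixel units.** From here to the end of Section 5, we multiply lengths by $N$ and divide gray levels by $N\sigma$. This divides squared norms by $\sigma^2$, and it divides $J$ and $t$ by $\sigma$. Pixels now have side one, the noise is $z$, and $\sigma=1$. We have $t_0=L^{40}$, $t\le N$ and $|s|\le1$. For an original weight at most one, fine sampling implies that adjacent pixels differ by at most $\min(1,t^{-1/3})$.

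### 2.3. The Noise

Let $\mu=C\sqrt{\log N}$. Extend $z$ periodically, and call it *tame* if

$$\Big|\int_\Delta z\Big|\le\mu\min\big(|\Delta|,|\Delta|^{1/2}\big)$$

for every triangle $\Delta$ of diameter at most $2N$.

**Lemma 1.** *The noise is tame with probability at least $1-N^{-20}$. A tame $z$ has the following properties.*

*(a) $|\langle z,g\rangle|\le LJ(g)$ if $g$ has mean zero or is supported in a disc of radius $N/4$.*

*(b) Let a $C^1$ arc of length $\ell\le N$ exceed its chord by $X$, and let $\omega$ be the winding number of the closed curve that they form. Then $|\langle z,\omega\rangle|\le L\ell^{3/4}X^{1/4}$.*

*Proof:* A union bound controls $\|z\|_\infty$, which settles triangles of area at most one. Another controls the triangles with vertices in $N^{-2}\mathbb Z^2$. These approximate any triangle to within area $C/N$.

For (a), let $g_k$ be the average of $g$ on dyadic squares of side $2^k$. Then $\|g_k-g_{k+1}\|_1\le C2^kJ(g)$, and the mean of $z$ on such a square is at most $2\mu2^{-k}$ in absolute value. Sum over $0\le k<\log_2N$. In the second case, the mean of $g$ contributes at most $2\mu\|g\|_1/N\le C\mu J(g)$.

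For (b), bisect the arc repeatedly by length. This writes $\omega$ as a signed sum of triangles, with $2^k$ of them in generation $k$. Let $x_\Delta$ be the excess of the two new sides of $\Delta$ over its base. Heron's formula gives $|\Delta|\le C(2^{-k}\ell)^{3/2}x_\Delta^{1/2}$, and $\sum x_\Delta\le X$. By Hölder's inequality, each generation contributes at most $C\mu\ell^{3/4}X^{1/4}$. When $2^{-k}\ell\le1$, tameness supplies a further factor $2^{-k}\ell$. Summation gives (b). □

The next lemma replaces the usual shift of a Gaussian vector.

**Lemma 2.** *Let $W$ be a nonempty union of pixels. Let $\mathcal G,\mathcal G'$ be events of probability at least $1-1/L$, on which measurable random sets $E,E'\subset W$, respectively, have area at most $|W|/L$. There are $z\in\mathcal G$ and $z'\in\mathcal G'$ such that $\zeta=z-z'$ is non-negative, is supported in $W$, and satisfies*

$$\int\zeta\ge c|W|^{1/2},\qquad \int_{E(z)\cup E'(z')}\zeta\le\frac14\int\zeta .$$

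*Proof:* The moment assumptions give intervals $I_+=[c,C]$ and $I_-=[-C,0]$, each of probability at least $c$. Put $q=|W|^{-1/2}$. At each pixel of $W$ with $z_j\in I_+$, independently with probability $q$, replace $z_j$ by a fresh sample conditioned to lie in $I_-$. Call the result $z'$.

The likelihood ratio of $z'$ with respect to $z$ has second moment at most $(1+Cq^2)^{|W|}\le C$. Thus $\mathbb P(z'\notin\mathcal G')\le CL^{-1/2}$. The number of replacements is binomial with mean at least $c|W|^{1/2}$. By the Paley-Zygmund inequality, the first conclusion holds with probability at least $c$.

Given $z$ alone, or given $z'$ alone, a fixed pixel was replaced with probability at most $Cq$. The integral over $E\cup E'$, restricted to the two events, therefore has expectation at most $C|W|^{1/2}/L$. Markov's inequality completes the proof. □

### 2.4. A Maximal Function

For periodic $g\ge0$, let $Mg(x)$ be the supremum of the following quantities:

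- the means of $g$ over rectangles of any orientation that contain $x$;
- the root mean squares of $g$ over discs that contain $x$.

Sides and radii range over $[N^{-2},N^2]$.

Córdoba [8] proved that the maximal operator over planar rectangles with fixed sides $b\le a$ has $L^2$ norm at most $C\sqrt{\log(2a/b)}$. There are $O(\log^2N)$ dyadic pairs of sides, and each dyadic radius is handled by Fubini's theorem. Consequently

$$\|Mg\|\le L\|g\|. \tag{7}$$

## 3. Flatness of the Level Lines

Write $u=u_t(s+z)$, $h=u-s$ and $A=\{u>\theta\}$, so that $v=z-h$. In Sections 3, 4 and 5.1 we assume $t_0\le t\le N$ and put $\Lambda=t^{2/3}$.

If $z$ is tame, Lemma 1(a) and the Poincaré-Sobolev inequality give $tJ(u)\le(L+C\|h\|)J(u)$. Thus

$$u\text{ is constant, or }\|h\|\ge ct. \tag{8}$$

Let $\gamma$ be an arc of $\partial A$ with $A$ on its left, and let $\gamma^*$ have the same ends. Let $\omega$ be the winding number of $\gamma-\gamma^*$. Taking $g=1_A-\omega$ in (5) gives

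$$t\big(|\gamma|-|\gamma^*|\big)\le\langle z-h,\omega\rangle. \tag{9}$$

We use this for cross-cuts of a disc or of a strip. Then $\omega$ is the difference of the indicators of their left sides, so $|\omega|\le1$.

**Lemma 3.** *Let $z$ be tame, $1/N\le r\le N/1024$ and $\|h\|_{D(x,200r)}\le t/L$. Suppose that $\partial A$ meets $D(x,10r)$. Then exactly one component $\gamma$ of $\partial A\cap D(x,100r)$ does so. It is a cross-cut of length between $180r$ and $330r$, and it exceeds its chord by at most $Cr/L$.*

*Let $d$ be the signed distance to the line of the chord. There is a width $H$, with $Lr/\Lambda\le H\le Cr/\sqrt L$, such that:*

*(a) $\gamma\subset\{|d|\le H\}$, and within $D(x,10r)$ the set $A$ contains $\{d>H\}$ and misses $\{d<-H\}$;*

*(b) if $H>Lr/\Lambda$, the mean of $|h|$ on $\{|d|\le H\}\cap D(x,100r)$ is at least $\sqrt\Lambda/r$.*

*Proof:* For $g$ supported in $D(x,100r)$, Lemma 1(a) and Sobolev's inequality give $|\langle v,g\rangle|\le(2t/L)J(g)$. By (9), no component is a closed curve, and each component $\gamma$ exceeds its chord by some $X\le4|\gamma|/L$.

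In (5), either fill the disc or empty it, whichever adds less boundary on the circle. This shows that $\partial A$ has length at most $100\pi r(1+C/L)\le330r$ in the disc. A component that meets $D(x,10r)$ has length at least $180r$, so there is only one.

The arc lies in the ellipse whose foci are its ends and whose major axis is $|\gamma|$. Hence (a) holds with $H=\max(13\sqrt{rX},\,Lr/\Lambda)$. If the first entry is the larger, (9) and Lemma 1(b) give

$$\frac{tH^2}{169\,r}\le CL\sqrt{rH}+\int_{\{|d|\le H\}\cap D(x,100r)}|h|.$$

The first term on the right is at most $C/\sqrt L$ times the left side. The mean in (b) is therefore at least $ctH/r^2\ge\sqrt\Lambda/r$. □

The case $z=0$ shows that (8) and Lemma 3 apply also to the solution without noise.

## 4. Correlation Between the Noise and the Solution

**Proposition 1.** *Let $t_0\le t\le N$, let $z$ be tame, and put $w=u_t(s)$ and $g=u-w$. Then*

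$$\|g\|^2\le\langle z,g\rangle\le L^5\Big(t^{-1/3}\min\{J(u),J(w)\}+1\Big)+\frac1L\min\{\|h\|^2,\mathcal B_t\}. \tag{10}$$

*Proof:* The first inequality is firm nonexpansiveness. If $u$ and $w$ are both constant, then $g$ is the mean of $z$ and $\langle z,g\rangle\le4\mu^2$. Otherwise put $e=|h|+|w-s|$. By (8), $\|e\|\ge ct$.

Call a dyadic square with center $x$ and side $r\in[1/N,N/1024]$ *calm* if $\|e\|_{D(x,200r)}\le t/L$. Children of calm squares are calm, and all pixels are calm because $e\le4+\mu$. The maximal calm squares thus partition the torus. On each of them,

$$Me\ge ct/(Lr). \tag{11}$$

Indeed, either the parent is not calm, or $r=N/1024$ and we use $\|e\|\ge ct$.

Fix $\theta$, and put

$$A_0=\{w>\theta\},\qquad \phi=1_A-1_{A_0},\qquad E=A\triangle A_0,\qquad \Pi=|\partial A|+|\partial A_0|.$$

On a calm square $Q$, let $\phi_Q$ be a best $L^2(Q)$ approximation of $\phi$ by a difference of indicators of two half-planes, and let $\delta_Q=\|\phi-\phi_Q\|_Q$. If neither boundary meets $Q$, then $\delta_Q=0$. By Lemma 3, at most $C\Pi/r$ calm squares of side $r$ meet a boundary.

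*Step 1.* We claim that such a square satisfies

$$\delta_Q^2\le C\frac{Lr^2}{\Lambda}+C\frac r{\sqrt\Lambda}\int_{E\cap D(x,10r)}Me. \tag{12}$$

Apply Lemma 3 to each of the two boundaries that meets $D(x,3r)$. Let $H$ be the largest width obtained and $d$ the corresponding distance function. Then $\delta_Q^2\le CHr$. We show that also

$$\delta_Q^2\le C\,\big|E\cap D(x,10r)\cap\{|d|\le CH\}\big|. \tag{13}$$

If only one boundary meets $D(x,3r)$, then within that disc $E$ contains one of the layers $H<\pm d<2H$. Its area is at least $Hr$, which gives (13).

If both do, let $d'$ be the other distance function. The segment $\{d=0\}\cap D(x,9r)$ has length at least $16r$. Suppose that $|d'|\ge4H$ on a part of it of length $r$. Over each point of that part, the second indicator is constant for $|d|<2H$. So $E$ again has area at least $Hr$ in the two layers.

In the remaining case, the affine function $d'$ is within $C_1H$ of $d$ or of $-d$ throughout $D(x,10r)$. If it is close to $d$, then $E\cap Q\subset\{|d|\le(C_1+1)H\}$, and we use $\delta_Q^2\le|E\cap Q|$. If it is close to $-d$, then within the disc $E$ contains the layer $(C_1+1)H<d<(C_1+2)H$. This proves (13).

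When $H=Lr/\Lambda$, the bound $CHr$ gives (12). Otherwise Lemma 3(b) gives $Me\ge c\sqrt\Lambda/r$ on the set in (13), and (12) follows again.

*Step 2.* By the arithmetic-geometric mean inequality, (12) implies

$$\delta_Q\le CL^3t^{-1/3}r+CL^{-3}\int_{E\cap D(x,10r)}Me. \tag{14}$$

For a maximal calm square we also need to bound $\|\phi_Q\|_Q\le2|E\cap Q|^{1/2}$. If a boundary meets $Q$, then (11) bounds $|E\cap Q|$ by the right side of (12). So (14) bounds $\|\phi_Q\|_Q$ too. If none does, then $|E\cap Q|^{1/2}=|E\cap Q|/r$, and the integral term of (14) suffices by (11).

Now telescope from the maximal calm squares down to side $1/N$. On a child $Q'$ of $Q$, the function $\phi_{Q'}-\phi_Q$ is constant on boundedly many triangles. Its product with $z$ is at most $C\mu(\delta_Q+\delta_{Q'})$ in absolute value. The remainder at the last scale contributes at most $C\mu\Pi/N$. There are $O(\log N)$ scales, so

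$$|\langle z,\phi\rangle|\le L^4t^{-1/3}\Pi+L^{-2}\int_EMe .$$

Integrate in $\theta$. The coarea formula and (7) give

$$\langle z,g\rangle\le L^4t^{-1/3}\big(J(u)+J(w)\big)+L^{-1}\|g\|\,\|e\|.$$

The two optimality conditions imply

$$t\,|J(u)-J(w)|\le\langle z,g\rangle+\|g\|\,\|e\|. \tag{15}$$

Also $\|e\|\le\|g\|+2\min(\|h\|,\mathcal B_t^{1/2})$. Substitute these two bounds and absorb the small multiples of $\langle z,g\rangle$ and $\|g\|^2$. This gives (10). □

## 5. Fluctuations of the Level Lines

### 5.1. Large Weights

Put $\bar h(x)=(\mathbb E\,h(x)^2)^{1/2}$ and $\epsilon=L^{-10}$. Fix orthonormal coordinates $(x_1,x_2)$ centered at a point $x$, and a scale $r$ with $\Lambda/\epsilon\le r\le N/1024$. Set

$$b=r/\Lambda,\qquad R=\{|x_1|\le5r,\ |x_2|\le L^2b\}.$$

We say that a function $e\ge0$ is *small* at this scale, in this frame, if:

- (S1) $\|e\|_{D(x,200r)}\le\epsilon t$;
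- (S2) for $Lb\le H\le200r$, the mean of $e$ on $\{|x_1|\le200r,\ |x_2|\le H\}$ is at most $\epsilon\sqrt\Lambda/r$.

**Proposition 2.** *Suppose that $\bar h$ is small. Let $A^0$ be a deterministic set which, within $R$, contains $\{x_2>2Lb\}$ and misses $\{x_2<-2Lb\}$. Then, for every $\theta$,*

$$\mathbb E\,|(A\triangle A^0)\cap R|\ge\epsilon rb .$$

*Proof:* Suppose not. Use the coordinates $\xi=x_1/r$ and $y=x_2/b$. Divide areas by $rb$, and divide both sides of (9), and all integrals of $z$ and $h$, by $\sqrt{rb}$.

In these units an excess length $X$ costs $\mathcal X=\Lambda^2X/r$. An arc of length $\ell r$ with this excess stays within $C\sqrt{\ell\mathcal X}$ of its chord, measured in units of $b$. It encloses noise at most $L\ell^{3/4}\mathcal X^{1/4}$. A triangle of area $\alpha$ contains noise at most $\mu\sqrt\alpha$.

Let $\mathcal G$ be the event that $z$ is tame, that $\|h\|_{D(x,200r)}\le t/L$, and that

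$$|(A\triangle A^0)\cap R|\le L^{-8},\qquad \int_{|\xi|\le200,\,|y|\le Y}|h|\le L^{-8}Y\quad(L\le Y\le200\Lambda). \tag{16}$$

Markov's inequality at $O(\log N)$ values of $Y$ gives $\mathbb P(\mathcal G)\ge1-1/L$.

*Step 1: the level line on $\mathcal G$.* Outside a set of $\xi\in[-5,5]$ of measure $L^{-8}$, the segment $\{\xi\}\times[-3L,3L]$ meets $A$ above height $2L$ and its complement below height $-2L$. It therefore meets the arc $\gamma$ of Lemma 3. The chord of $\gamma$ then makes an angle at most $C/\sqrt L$ with the horizontal, so $|\gamma|$ exceeds the horizontal distance between its ends by at most $Cr/L$.

Call $\xi$ *simple* if its vertical line meets $\gamma$ exactly once, at a height $y(\xi)\in[-3L,3L]$. By the area formula, the non-simple points of $[-5,5]$ have measure at most $C/L$. Between two simple abscissas, $\gamma$ is a cross-cut of the vertical strip, with $A$ above it.

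Choose simple abscissas in $(-5,-4)$ and $(4,5)$, and compare the arc between them with its chord. By (9) and (16),

$$\mathcal X\le CL\mathcal X^{1/4}+CL^{-8}\big(L+\sqrt{\mathcal X}\big).$$

Thus $\mathcal X\le CL^{4/3}$, and this arc stays in $|y|\le4L$.

On paths oriented from left to right, let $\mathcal E$ be the non-negative measure $(\Lambda^2/r)(d\mathcal H^1-dx_1)$. A segment with increments $\Delta\xi>0$ and $\Delta y$ has $\mathcal E\le(\Delta y)^2/(2\Delta\xi)$. Hence our arc has total mass $\mathcal E\le CL^2$.

*Step 2: two coupled solutions.* Put $\eta=L^{-6}$, and let $\tau$ be the translation by the lattice vector nearest to $(0,-\eta b)$. Fix the level set $A^1$ of one realization in $\mathcal G$. Let $W$ be the union of the pixels that meet

$$(\tau A^1\setminus A^1)\cap\{|\xi|\le1,\ |y|\le5L\}.$$

Since $b\ge1/\epsilon$, rounding the translation and rounding to pixels change areas by at most $C\epsilon$. The simple abscissas show that $|W|\ge\eta$. By (16), every realization in $\mathcal G$ satisfies

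$$|W\cap A|+|W\setminus\tau A|\le CL^{-8}\le|W|/L.$$

The law of the noise is invariant under $\tau$. Apply Lemma 2 to $\mathcal G$ and $\tau\mathcal G$, obtaining $z$ and $z'=z-\zeta$. Let $A',\gamma',h'$ be the translates by $\tau$ of the objects associated with the noise $\tau^{-1}z'$. They belong to the problem with data $\tau s+z'$, whose residual is $z'-h'$. With $E=W\cap A$ and $E'=W\setminus A'$, the lemma gives

$$\int\zeta\,(1_{A'}-1_A)\ge c\sqrt\eta . \tag{17}$$

*Step 3: exchanging the lines.* The set $A\triangle A'$ has area at most $C\eta$ in $\{|\xi|\le7/2,\ |y|\le5L\}$. By averaging, we can choose $\xi_1\in[-3,-2]$ and $\xi_3\in[2,3]$ so that, with $\xi_2=\xi_1+\eta$ and $\xi_4=\xi_3+\eta$:

- all four abscissas are simple for both arcs;
- the heights of the two arcs differ by at most $C\eta$ at each of them;
- each of the four short arcs over $[\xi_1,\xi_2]$ and $[\xi_3,\xi_4]$ has $\mathcal E\le CL^2\eta$.

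Each short arc then has length at most $2\eta r$ and changes height by at most $CL\eta$.

Build a competitor for $\gamma$ as follows. Go straight from $\gamma$ at $\xi_1$ to $\gamma'$ at $\xi_2$, follow $\gamma'$ to $\xi_3$, and return straight to $\gamma$ at $\xi_4$. Build a competitor for $\gamma'$ with the roles reversed. Add the two inequalities (9).

The lengths of the middle arcs cancel. Each straight connector has $\mathcal E\le CL^2\eta$. The region between a short arc and its connector is the signed sum of a triangle of area $C\eta^2$ and the region between that arc and its chord. Its noise is therefore at most $CL^2\eta$. By (16), the terms containing $h$ or $h'$ total at most $CL^{-7}$. In the middle strip the two noises cancel except for $\zeta$. We are left with

$$\int\zeta\,(1_{A'}-1_A)\le CL^2\eta+CL^{-7}\le CL^{-4}.$$

This contradicts (17), because $\sqrt\eta=L^{-3}$. □

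**Proposition 3.** *Let $t_0\le t\le N$, and suppose that adjacent pixels of $s$ differ by at most $t^{-1/3}$. Then $\mathcal B_t+\mathcal V_t\lesssim\mathcal R_t(s)$.*

*Proof:* Fix a tame realization with $\|h\|^2\le4\mathcal R_t(s)$, and put $e=|h|+\bar h$. We first prove

$$t^{-1/3}J(u)\lesssim\|e\|^2. \tag{18}$$

Let $x\in\partial A$, and let $r_0$ be the least power of two above $\Lambda/\epsilon$. Call a dyadic scale $r\in[r_0,N/1024]$ *good* if $e$ satisfies (S1), and satisfies (S2) in the frame centered at $x$ whose second axis is the direction $\nabla d$ of Lemma 3.

At a good scale, Lemma 3(b) forces $H=Lb$. So Proposition 2 applies, with the fixed set $A$ as $A^0$. If $\pi_\theta(\cdot)$ denotes the probability that an independent solution exceeds $\theta$ at a point, we obtain

$$\int_R|\pi_\theta-1_A|\ge\epsilon rb. \tag{19}$$

*Points where $r_0$ is good.* Choose $r=r(x)$ such that $r$ is good and $2r$ is not. We claim that

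$$Me\ge L^{-12}\sqrt\Lambda/r\quad\text{on }R. \tag{20}$$

If $2r>N/1024$, this follows from (8). If (S1) fails at $2r$, it follows from the disc averages in $M$.

Otherwise (S2) fails at $2r$ for some $H$. By Lemma 3(b), we may take $H$ at least as large as the width that the lemma gives at scale $2r$. Some point of $\partial A$ lies at distance $9r$ from $x$, and it is within $2H$ of the first axis in both frames. These axes therefore make an angle at most $CH/r$. Multiplying the width of the failing rectangle by $L$ makes it contain $R$. This proves (20).

Together, (19) and (20) give

$$t^{-1/3}\le\frac{L^{22}}r\int_{D(x,6r)}Me\;|\pi_\theta-1_A| .$$

Integrate along $\partial A$. By Lemma 3, the points with $r(x)=r$ that lie within $6r$ of a given point have total length at most $Cr$. Next sum over $r$ and integrate in $\theta$. Since $\int|\pi_\theta-1_A|\,d\theta\le e$ pointwise, these points contribute at most $L^{23}\|Me\|\,\|e\|\le L^{24}\|e\|^2$ to the left side of (18).

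*Points where $r_0$ is not good.* Such a point lies in a closed pixel on which $Me\ge L^{-21}t^{-1/3}$. By (7), the number of these pixels is $k\le L^{44}t^{2/3}\|e\|^2$.

Apply (6) to such a pixel $Q$, with $a$ equal to the value of $s$ on it. Since $|v|\le2\mu+2\le t$, the assumption on $s$ gives

$$|Du|(Q)\le C\big(\|h\|_{3Q}+t^{-1/3}\big).$$

The total contribution is at most $C\big(t^{-1/3}\sqrt k\,\|h\|+kt^{-2/3}\big)\lesssim\|e\|^2$. This proves (18).

Now $\|e\|^2\le9\mathc R_t(s)$ and $\mathcal R_t(s)\ge1$. Proposition 1 therefore gives $\|g\|^2\le\langle z,g\rangle\lesssim\mathcal R_t(s)$. The bound on $\mathcal B_t$ follows from $\mathcal B_t\le2\|h\|^2+2\|g\|^2$, and the bound on $\mathcal V_t$ from (15) and (18). □

### 5.2. Small Weights

For $1/8\le t\le t_0$ the level lines need not be flat. However, cutting across them now costs only logarithmic factors. Let $S_r$ be the square of half-side $r$ about a fixed pixel corner.

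**Lemma 4.** *Let $1/8\le t\le t_0$, and let $a$ be a power of two with $t_0^3\le a\le N/32$. If $\mathbb E\|h\|^2_{S_{10a}}\le L^{-2}$, then*

$$\min_{\alpha\in\mathbb R}\int_{S_a}|s-\alpha|\lesssim\mathbb E\int_{S_{10a}}|h| .$$

*Proof:* Fix $\theta$. Put $B=\{s>\theta\}$, $\delta=\mathbb E|(A\triangle B)\cap S_{10a}|$ and $\rho=a/L$. For an axial lattice translation $\tau$ of length at most $2a$, and an integer $r$, set

$$m_\tau(r)=|(\tau B\setminus B)\cap S_r|.$$

We claim that, for $r+\rho\le8a$,

$$m_\tau(r+\rho)\le\frac{a^2}{t_0^2L^3}\quad\Longrightarrow\quad m_\tau(r)\le\max\Big\{2L^2\delta,\ \tfrac14m_\tau(r+\rho)\Big\}. \tag{21}$$

Suppose that $m_\tau(r)>2L^2\delta$. Let $\mathcal G$ be the event that $|(A\triangle B)\cap S_{10a}|\le2L\delta$ and $\|h\|^2_{S_{10a}}\le2/L$. Apply Lemma 2 to $\mathcal G$, $\tau\mathcal G$ and $W=(\tau B\setminus B)\cap S_r$, with $A',h',E,E'$ defined as in Step 2 above. The set $F=A'\setminus A$ satisfies

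$$\int_F\zeta\ge c\,m_\tau(r)^{1/2},\qquad |F\cap S_{r+\rho}|\le2m_\tau(r+\rho).$$

Inside $S_{r'}$, replace $A$ by $A\cup A'$ and $A'$ by $A\cap A'$. Add the two inequalities (5). Submodularity of the perimeter gives, for almost every $r'$,

$$\int_{F\cap S_{r'}}(\zeta-h+h')\le2t\,\mathcal H^1(F\cap\partial S_{r'}).$$

Average over $r'\in[r,r+\rho]$, use the Cauchy-Schwarz inequality, and square. The result is

$$m_\tau(r)\le C\Big(\frac1L+\frac{t^2m_\tau(r+\rho)}{\rho^2}\Big)m_\tau(r+\rho),$$

which proves (21).

To start the iteration, empty $S_{9a}$ in (5). This bounds the length of $\partial A$ inside that square by $Ca+t^{-1}\int_{A\cap S_{9a}}(z-h)$. The integral of $z$ over $B\cap S_{9a}$ has mean zero, so the expected length is at most $C(a+a\sqrt\delta)$. For a unit translation it follows that

$$m_\tau(8a)\le C\big(a+a\sqrt\delta+\delta\big).$$

Suppose that $\delta\le a^2/t_0^6$. This bound is then at most $Ca^2/t_0^3$, so (21) can be iterated. After $O(\log N)$ steps we have $m_\tau(7a)\le2L^2\delta$, because $m_\tau$ is an integer.

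Next use $m_{2\tau}(r-|\tau|)\le2m_\tau(r)$, followed by one application of (21), to double the translation repeatedly. The total loss of radius is at most $3a$. Thus, for all dyadic lengths $|\tau|\le2a$,

$$m_\tau(4a)\le Ct_0^6\,\delta .$$

This is trivially true as well when $\delta>a^2/t_0^6$.

Integration in $\theta$ gives $\int_{S_{4a}}(\tau s-s)_+\lesssim\mathbb E\int_{S_{10a}}|h|$. Any displacement within $S_a$ is a sum of $O(\log N)$ such translations, along a path that stays in $S_a$. Averaging over pairs of pixels proves the lemma. □

**Proposition 4.** *Let $1/8\le t\le t_0$. Then $\mathcal B_t+\mathcal V_t\lesssim\mathcal R_t(s)$.*

*Proof:* Call a dyadic square $Q$ *quiet* if its side lies in $[t_0^3,N/128]$ and $\mathbb E\|h\|^2_{50Q}\le L^{-2}$. Partition the torus into maximal quiet squares and the remaining pixels.

At each scale, at most $CL^2\mathcal R_t(s)$ squares violate the inequality. Every cell that is not of the largest admissible size has such a square as its parent, or lies in one of side $t_0^3$. The partition therefore has $k\lesssim\mathcal R_t(s)$ cells. If the range of sides is empty, then $k=N^2\lesssim1$, and the same bound holds.

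Put $o_Q=\min_\alpha\|s-\alpha\|_{3Q}$. We claim that $o_Q\lesssim1$ for every cell. For a pixel this follows from $|s|\le1$.

For a quiet square, expand $s$ in Haar functions on the nine squares that form $3Q$. Consider a coefficient attached to a square of side $r$, and apply Lemma 4 at its center with $a=\max(r,t_0^3)$. The square of the coefficient is then $\lesssim\mathbb E\|h\|^2_{S_{10a}}$. These neighborhoods lie in $50Q$, and their overlap is $\lesssim1$. One more application, with $a$ twice the side of $Q$, bounds the differences between the nine means. This proves the claim.

Apply (6) to $w=u_t(s)$, and write $w-\alpha=(s-\alpha)-(s-w)$. We obtain

$$\|s-w\|_Q^2+t|Dw|(Q)\le o_Q\|s-w\|_{3Q}+Ct\big(o_Q+\|s-w\|_{3Q}\big).$$

The squares $3Q$ overlap $O(\log N)$ times. Summation gives $\mathcal B_t+tJ(w)\lesssim k+\sqrt{k\mathcal B_t}$, and hence $\mathcal B_t+tJ(w)\lesssim k$. Finally, $\mathcal V_t\le16\,tJ(w)$. □

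## 6. SNR Performance Bounds

Statements are now in the original units, under the assumptions of Section 2.1.

### 6.1. The Error Formula

**Theorem 1.** *Let $\sigma/8\le t\le1$. Then*

$$\mathcal R_t(s)\lesssim\mathcal R_t(0)+\|s-u_t(s)\|^2+\sigma^{4/3}t^{-1/3}J(u_t(s)).$$

*If $s$ is finely sampled, the reverse inequality holds as well, in the same sense.*

*Proof:* Work in pixel units. The lower bound follows from (3) and Propositions 3 and 4.

For the upper bound, let first $t\ge t_0$. We always have $0\le\langle z,g\rangle\le\|z\|^2$, so non-tame noise contributes at most one to its expectation. By Proposition 1,

$$\mathbb E\|g\|^2\le\mathbb E\langle z,g\rangle\le L^5(\mathcal V_t+2)+\mathcal B_t/L. \tag{22}$$

It remains to use $\mathcal R_t(s)\le2\mathcal B_t+2\mathbb E\|g\|^2$.

For $t\le t_0$, write $v(f)=f-u_t(f)$ and $w=u_t(s)$. Firm nonexpansiveness gives

$$\|v(s+z)-v(w+z)\|^2\le\mathcal B_t,\qquad \|v(w+z)-v(z)\|^2\le\langle v(w+z)-v(z),w\rangle\le2tJ(w).$$

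Since $h=z-v(s+z)$, we get $\mathcal R_t(s)\le3\big(\mathcal R_t(0)+\mathcal B_t+2t_0^{4/3}\mathcal V_t\big)$. □

Let $\mathcal C_t(s)=\mathbb E\langle n,u_t(s+n)\rangle$. The decoupling of [3, 12] amounts to replacing $\mathcal C_t(s)$ by $\mathcal C_t(0)$.

**Corollary 1.** *Let $s$ be finely sampled.*

*(a) If $\sigma/8\le t_1\le t\le t_2\le1$, then $\mathcal R_t(s)\lesssim\max\{\mathcal R_{t_1}(s),\mathcal R_{t_2}(s)\}$.*

*(b) If $t_0\le t\le1$, then $\sigma^2\le\mathcal C_t(0)\le2\sigma^2$, whereas*

$$L^{-p}\mathcal V_t-\mathcal B_t\le\mathcal C_t(s)\le L^5(\mathcal V_t+2\sigma^2)+\mathcal B_t/L$$

*for a universal $p$.*

*Proof:* Each of the three terms of $\mathcal P_t$ is monotone in $t$. Hence $\mathcal P_t\le\mathcal P_{t_1}+\mathcal P_{t_2}$, which gives (a).

By Lemma 1(a), any weight $t\ge t_0$ maps tame pure noise to its mean. This gives the bounds on $\mathcal C_t(0)$. Next, $\mathcal C_t(s)=\mathbb E\langle n,g\rangle$. Its upper bound is (22). Its lower bound follows from Theorem 1 and $\mathcal R_t(s)\le2\mathcal B_t+2\mathcal C_t(s)$. □

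Thus, in the range of (a), no valley of the SNR curve is deeper than $O(\log\log N)$ decibels.

### 6.2. The Constrained Problem and a Closed-Form Rule

Put $\mathcal R_{opt}=\inf_{0<t\le1}\mathcal R_t(s)$. Let $u^\rho$ minimize $J$ subject to $\|f-u\|\le\rho$. If a constant is feasible, we take $u^\rho$ to be the mean $\bar f$.

Let $\mathcal T$ consist of $t_0$ and the numbers $2^{-k}$ in $[t_0,1]$. Let $\hat t$ minimize over $\mathcal T$ the quantity

$$\|f-u_t(f)\|^2+4L^5\sigma^{4/3}t^{-1/3}J(u_t(f)). \tag{23}$$

This rule needs only $\sigma$ and $\kappa$. It does not use the law of the noise or any derivative of the solution.

**Theorem 2.** *If $s$ is finely sampled, then for any $\rho\ge0$, possibly random,*

$$\mathbb E\|u^\rho-s\|^2\le L^p\,\mathcal R_{opt}+2\,\mathbb E\big|\rho^2-\|n\|^2\big|,\qquad \mathbb E\|u_{\hat t}(f)-s\|^2\le L^p\,\mathcal R_{opt},$$

*where $p$ is universal.*

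*Proof:* Work in pixel units. If $N<t_0$, the claims follow from $\mathcal R_{opt}\ge1$ and $\|h\|\le\|z\|+2N$. So assume $N\ge t_0$.

For $t\le1/8$, the mean of $v$ on a pixel is at most $4t\le1/2$ in absolute value. Hence $\mathcal R_t(s)\ge N^2/4\ge c\mathcal P_{1/8}$. Moreover, $\mathcal P_{t'}\le(t'/t)^2\mathcal P_t$ for $t'\ge t$. By Theorem 1, some $t\in\mathcal T$ therefore has $\mathcal P_t\lesssim\mathcal R_{opt}$. Since $\mathbb E|\langle z,w-s\rangle|\le\mathcal B_t^{1/2}$, inequalities (15) and (22) give, for this $t$,

$$\mathbb E\Big[\|h\|^2+|\langle z,h\rangle|+t^{-1/3}J(u)\Big]\lesssim\mathcal R_{opt}. \tag{24}$$

The constrained solution lies on the closed path $(u_t(f))_{0\le t\le\infty}$, and its residual has norm $\min(\rho,\|f-\bar f\|)$ [6]. By (4),

$$\|u^\rho-u\|^2\le\big|\rho^2-\|z-h\|^2\big|\le\big|\rho^2-\|z\|^2\big|+2|\langle z,h\rangle|+\|h\|^2 .$$

Together with (24), this proves the first claim.

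With probability at least $1-2N^{-20}$, the noise is tame and $|\langle z,u_t(s)-s\rangle|\le\mu\mathcal B_t^{1/2}$ for all $t\in\mathcal T$. On this event, (10) and $\mathcal B_t^{1/2}\le\|h\|+\|g\|$ give, for all $t\in\mathcal T$,

$$2|\langle z,h\rangle|\le\tfrac12\|h\|^2+4L^5\big(t^{-1/3}J(u)+2\big).$$

The criterion (23), minus $\|z\|^2$, thus lies between

$$\tfrac12\|h\|^2-8L^5\qquad\text{and}\qquad\tfrac32\|h\|^2+8L^5\big(t^{-1/3}J(u)+1\big).$$

Compare $\hat t$ with the weight in (24). Outside the event, use $\|h\|\le\|z\|+2N$. □

For $\rho=\|n\|$, the convention in the SNR analysis of [3], the extra term vanishes. For the deterministic level $\rho=N\sigma$ it is at most $CN\sigma^2$, which can dominate at high resolution. The rule (23) has no such term.

### 6.3. Rates for a Fixed Image

Let $s_0$ be a non-constant function of bounded variation with $|s_0|\le1$. Let $s$ be its pixel average, with $2\sigma^{-4/3}\le N\le\sigma^{-10}$, and let $\sigma\to0$. Define

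$$\beta=\liminf_{t\to0}\frac{\log\|s_0-u_t(s_0)\|^2}{\log t}.$$

With an exact table, the rule of [3, 12] increases $t$ for as long as

$$\Gamma(t)=\|f-u_t(f)\|^2+2\mathcal C_t(0)$$

decreases. More generally, let $\tilde t$ be any choice such that $\Gamma(\tilde t)\le\Gamma(t)$ for all $t\le\tilde t$.

**Theorem 3.** *In this setting $1\le\beta\le2$, and*

$$\liminf_{\sigma\to0}\frac{\log\mathcal R_{opt}}{\log\sigma}=\frac{4\beta}{3\beta+1},\qquad \mathcal R_{opt}\ge\sigma^{8/7+o(1)}.$$

*If the noise is Gaussian, then $\|u_{\tilde t}(f)-s\|^2\ge\sigma^{1+o(1)}$ with probability tending to one.*

*Proof:* Constants may depend on $s_0$, and $L=\sigma^{o(1)}$. Put $B(t)=\|s_0-u_t(s_0)\|^2$. For $t\le1$ we have $t^2B(1)\le B(t)\le2tJ(s_0)$, so $1\le\beta\le2$.

The Poincaré inequality gives $\|s-s_0\|^2\le C/N\le C\sigma^{4/3}$. Nonexpansiveness and optimality give

$$\big|\mathcal B_t^{1/2}-B(t)^{1/2}\big|\le\|s-s_0\|,\qquad t\,\big|J(u_t(s))-J(u_t(s_0))\big|\le\big(\mathcal B_t^{1/2}+B(t)^{1/2}\big)\|s-s_0\|.$$

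Also $J(u_t(s_0))\to J(s_0)>0$ as $t\to0$. For small $\sigma$, uniformly in $\sigma/8\le t\le1$, the sum $\mathcal B_t+\mathcal V_t$ is therefore within constant factors of

$$B(t)+\sigma^{4/3}t^{-1/3}\ \ge\ c\,\sigma^{8/7}. \tag{25}$$

Smaller weights have error at least $N^2\sigma^2/4$. With Theorem 1, this gives the bound $\sigma^{8/7+o(1)}$.

The choice $t=\max(t_0,\sigma^{4/(3\beta+1)})$ gives $\mathcal R_{opt}\le\sigma^{4\beta/(3\beta+1)-o(1)}$. Conversely, take $t_k\to0$ with $B(t_k)=t_k^{\beta+o(1)}$, and put $\sigma_k=t_k^{(3\beta+1)/4}$. Since $B$ is non-decreasing, the left side of (25) is at least $t_k^{\beta+o(1)}$ for every $t$. This proves the stated limit.

We turn to $\tilde t$. Since $\mathcal R_{2t_0}(s)\to0$, the solution $u_{2t_0}$ is non-constant with probability tending to one. We have $\langle v_{2t_0}-v_{t_0},u_{2t_0}\rangle\ge t_0J(u_{2t_0})$, so the Poincaré-Sobolev inequality gives $\|v_{2t_0}-v_{t_0}\|\ge ct_0$. By (4) and Corollary 1(b),

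$$\Gamma(t)-\Gamma(t_0)\ge ct_0^2-4\sigma^2>0\qquad(t\ge2t_0).$$

Hence $\tilde t<2t_0$.

For every $t\le2t_0$, the preceding bounds give $\mathcal R_t(s)\ge\sigma^{1+o(1)}$. The error norm is a $\sigma$-Lipschitz function of $(z_j)$. By Gaussian concentration, it is within $L\sigma$ of $\mathcal R_t(s)^{1/2}$ simultaneously on a grid of weights of spacing $N^{-5}$, with probability tending to one. The inequality $\|u_t-u_{t'}\|^2\le|t-t'|J(f)$ extends the bound to all $t\le2t_0$. □

For the indicator of a stripe of width $1/2$, one has $B(t)=16t^2$ for $t\le1/8$. So $\beta=2$, and the exponent $8/7$ is attained. Whenever $\beta>1$ and the noise is Gaussian, the pure-noise rule loses a power of $\sigma$. The rule (23) and the constraint with $\rho=\|n\|$ do not.

## 7. Discussion and Conclusion

For finely sampled images, the error of isotropic ROF denoising is determined up to logarithms by the pure-noise curve and the solution path of the clean image. The noise costs $\sigma^{4/3}t^{-1/3}$ per unit of surviving total variation, whether that variation lies on edges, ramps or textures. This one term explains the approximate unimodality of the SNR, the success of the exact noise constraint, and the error of decoupling.

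The logarithmic factors are large, and we have not tried to reduce them. The results describe the regime of high SNR gain. They do not contradict the good behavior of pure-noise tables at the modest gains reported in [3, 12]. Our optimum is taken over deterministic weights, and exact unimodality is not asserted.

The proofs use the coarea formula and the locality of the $L^2$ fidelity. They cover neither the finite-difference total variation of [3] nor its other Hilbert norms. Without fine sampling, the level lines at a strong edge may fluctuate by less than a pixel. In that case we have proved the upper bound in (2), but the lower bound only for $t\le t_0$.
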